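# Quantum Speedups in the VC Dimension Cannot Be Boosted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum boosting was introduced to reduce the cost of strong learning from linear in the VC dimension $d$ to about $\sqrt d$. A learner that writes down its hypothesis cannot be this fast. A *predictor*, which queries the training set in superposition after seeing the test point, sometimes can. Does a $\sqrt d$-query weak predictor always yield a comparably fast strong predictor?

We show that it does not, and that essentially the whole speedup can be lost. For every $\delta>0$ there are concept classes that can be predicted with constant bias using $O(\sqrt d)$ quantum queries, under every distribution, while accuracy $2/3$ requires $\Omega(d^{1-\delta})$ queries. For inverse-polylogarithmic bias the gap is $\widetilde O(\sqrt d)$ versus $\widetilde\Omega(d)$, the largest possible. We also show that a quantum speedup can vanish at any prescribed error rate $\varepsilon^*\in(0,1/2)$: for suitable partial concept classes, every error above $\varepsilon^*$ costs $\widetilde O(d^{3/4})$ queries and every error below $\varepsilon^*$ costs $\widetilde\Omega(d)$. Classically, every constant error costs $\Theta(d)$. Our lower bounds are unconditional, hold for training sets of any size, and are not restricted to black-box boosters.

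## 1 Introduction

Schapire's theorem [Sch90] says that weak and strong learning are equivalent: an algorithm that always beats random guessing by a bias $\gamma$ can be turned into an accurate one. Arunachalam and Maity [AM20] asked whether a quantum computer can do this faster. For a concept class on $\{0,1\}^n$ of VC dimension $d$, and a weak learner of cost $Q$, their booster runs in time $\widetilde O(\sqrt d\,Q^{3/2}n^2/\gamma^{11})$. Izdebski and de Wolf [IdW23] improved the dependence on $Q$ and $\gamma$. Abbas, Chen, Nguyen and de Wolf [ACNdW25] then reached error $\varepsilon$ in time $\widetilde O(Q/(\sqrt\varepsilon\gamma^4))$.

The appeal of the first bound lies in the factor $\sqrt d$, since an accurate classical learner must read $\Omega(d)$ examples. Yet none of these running times is sublinear in $d$. A fixed hypothesis has bias $\gamma$ on at most an $e^{-2\gamma^2d}$ fraction of the labellings of a shattered set. Merely writing down a weak hypothesis therefore takes $Q=\Omega(\gamma^2d)$ steps (see also [ACNdW25, Section 1.2]).

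There is a natural way around this obstacle. One keeps the training set in quantum-accessible memory, as all these boosters do, and consults it after the test point arrives. Quantum support vector machines and nearest-neighbour classifiers work in this way [RML14, WKS15]. Here $\sqrt d$ is attainable: for the class of all functions on $d$ points, Grover search finds the test point among the training examples. This is the setting in which a $\sqrt d$ boosting theorem would have content, and we study the following question.

> Suppose a quantum algorithm predicts slightly better than chance, under every distribution, with about $\sqrt d$ queries to the training set. Can we reach accuracy $2/3$ and keep this speedup, or at least a fixed power of it?

### 1.1 Weak and strong prediction

We use the prediction model of Haussler, Littlestone and Warmuth [HLW94], with quantum queries. A predictor receives a test point $x\sim\mathcal D$ and has query access to independent examples $(x_i,c(x_i))$ with $x_i\sim\mathcal D$. It must guess $c(x)$.

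Let $\mathsf Q_\varepsilon(\mathcal C)$ be the least number of quantum queries that achieves error at most $\varepsilon$ for every $c\in\mathcal C$ and every $\mathcal D$. The training set may be as large as the predictor wishes. Let $\mathsf R_\varepsilon(\mathcal C)$ be the classical counterpart. A predictor is *$\gamma$-weak* if its error is at most $1/2-\gamma$, and *strong* if its error is at most $1/3$.

Standard arguments, recalled in Section 3, give
$$\mathsf R_{1/3}=O\big(\mathsf R_{1/2-\gamma}/\gamma\big),\qquad \mathsf Q_{1/3}=O\big(\mathsf Q_{1/2-\gamma}^{\,2}/\gamma\big).\tag{1}$$
The second bound comes from giving up on quantum computation and reading $O(d)$ examples.

### 1.2 Our results

Our main result is that the square in (1) is necessary.

**Theorem 1.1.** *Fix $\eta\in(0,1/6]$ and $\delta\in(0,1)$. Each of the following holds for some explicit family of concept classes of unbounded VC dimension $d$.*

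*(a) For a constant $\gamma=\Omega(\eta\delta^2)$, we have $\mathsf Q_{1/2-\gamma}=O(\sqrt d)$ and $\mathsf Q_{1/2-\eta}=\Omega(d^{1-\delta})$.*

*(b) For some $\gamma=\Omega(1/\log^2d)$, we have $\mathsf Q_{1/2-\gamma}=\widetilde O(\sqrt d)$ and $\mathsf Q_{1/2-\eta}=\Omega(d/\log^2d)$.*

*(c) For some $\gamma=\Omega(1/\log^2d)$, there is a $\gamma$-weak predictor with running time $d^{1/2+o(1)}$, while $\mathsf Q_{1/2-\eta}\ge d^{1-o(1)}$.*

Strong prediction is the case $\eta=1/6$. Part (a) rules out every boosting theorem of the form
$$\mathsf Q_{1/3}\le F(\gamma)\cdot\big(\mathsf Q_{1/2-\gamma}+\sqrt d\big)^{2-\delta},$$
however fast $F$ grows. In part (b), weak prediction has a quadratic quantum speedup and strong prediction has none, up to logarithms. The instances there have $n=\Theta(\log^2d)$ bits. Hence $\gamma=\Omega(1/n)$ and $d$ is superpolynomial in $n$, which is the regime that motivates [AM20].

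Our second result shows that even an arbitrarily small gain in accuracy can destroy a polynomial speedup. It uses *partial* concept classes [AHHM21], whose concepts may be undefined outside a promise.

**Theorem 1.2.** *For every $\varepsilon^*\in(0,1/2)$ there is a family of partial concept classes of unbounded VC dimension $d$ such that, for every fixed $\varepsilon>0$,*
$$\mathsf Q_\varepsilon=\widetilde O(d^{3/4})\ \text{ if }\varepsilon>\varepsilon^*,\qquad \mathsf Q_\varepsilon=\widetilde\Theta(d)\ \text{ if }\varepsilon<\varepsilon^*.$$
*There is also a family of total classes with $\mathsf Q_\varepsilon=\widetilde O(d^{2/3})$ for $\varepsilon>1/4$ and $\mathsf Q_\varepsilon=\widetilde\Omega(d^{5/6})$ for $\varepsilon<1/4$.*

Except in Theorem 1.1(c), the upper bounds count queries and not time. Both theorems remain true when the predictor is given a unitary that prepares quantum examples, together with its inverse (Section 7).

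### 1.3 Proof sketch

#### 1.3.1 Why does the usual boosting argument lose the speedup?

A booster reweights each training example according to the earlier weak predictions on it. For a predictor, each of those predictions is itself a computation over the training set. Evaluating them recursively multiplies the cost in every round, and tabulating them in advance means reading $\Omega(d)$ examples. We must show that no algorithm avoids both costs, even one tailored to the class.

#### 1.3.2 The hard classes

A concept consists of a few tables, each with $B$ cells, and every cell stores a polynomial of degree less than $k$. An instance addresses one cell in each table and derives a hidden value from it. The label is a weighted vote of functions of these hidden values. Thus $d\approx kB$.

Under every distribution, some table is correlated with the label. A weak predictor therefore searches for about $k$ examples that share a cell with the test point, and learns from those. This takes about $k\sqrt B$ queries.

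In the hard distribution, the tables form a chain of $r$ levels. The label is nearly unpredictable without the top level. However, each level except the first looks like pure noise unless a neighbouring table is known. Learning one cell takes $k$ examples, these examples point to further cells that must be learned, and so on down the chain.

#### 1.3.3 The lower bound

A quantum algorithm can search for examples that reuse the same cells, and it can learn cells in superposition and later uncompute them. So there is no transcript on which to run this argument. We run it on the monomials of a polynomial instead.

We attach an erasure variable to every cell, and write the predictor's gain from the top level as a polynomial in these variables. By $k$-wise independence, every variable that occurs in a monomial has exponent at least $k$. We group the monomials by the level at which their sets of cells stop expanding. For each group, the variables of that level affect only a tiny fraction of the examples. The group's contribution then vanishes to high order at the origin and grows slowly in the complex plane, so it is exponentially small.

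**Related works.** For learners that output a hypothesis of small error, the cost is linear in $d$, both with quantum examples [AdW18] and with a unitary that prepares them [SSG24]. Oliveira [Oli26] obtains a quantum advantage in the dependence on very small biases. Gil-Fuster et al. [GSJ+26] determine the cost of evaluating an already trained quantum kernel model. Classical prediction of a single label has been studied when unlabelled data are free [BBG20]. The lower bounds for parallel boosting [KL24, LWY24] also exploit the sequential nature of boosting, but they treat the weak learner as a black box. We know of no earlier result in which the exponent of $d$ depends on which constant accuracy is required.

Our proofs build on the polynomial method [BBC+01] and its use for independently sampled oracles [Zha12]. The alternating chain is inspired by Beigel's ODD-MAX-BIT function [Bei94]. Other borrowed tools are credited where they appear.

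**Organization.** Section 2 collects definitions and known results, and Section 3 proves (1). Section 4 introduces the table classes and the lower bound method. Sections 5 and 6 prove Theorems 1.1 and 1.2. Section 7 treats quantum examples.

## 2 Preliminaries

### 2.1 Learning definitions

We write $[m]=\{1,\dots,m\}$, and $[E]$ for the indicator of an event $E$. A concept is a map $c:\mathcal X\to\{-1,1\}$ on a finite domain. A partial concept may be undefined at some points, and $\mathcal D$ must then avoid those points. A set is *shattered* if each of its $\pm1$ labellings is realized by a concept. The VC dimension is the largest size of a shattered set.

A training set $S=(S_1,\dots,S_M)$, with $S_i=(x_i,c(x_i))$, is accessed by possibly controlled queries $|i,u\rangle\mapsto|i,u\oplus S_i\rangle$. The error of a predictor is its probability of answering incorrectly, taken over $S$, the independent test point and its own measurements. Running time counts queries and elementary gates. The notation $\widetilde O$ hides logarithmic factors in the parameters.

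### 2.2 Required claims

**Theorem 2.1** ([BBC+01]). *The probability that a $q$-query algorithm produces a given output is a sum of functions, each depending on at most $2q$ entries of $S$.*

**Theorem 2.2** (Small-range distributions [Zha12]). *Suppose the entries of $S$ are i.i.d. Replace them by independent uniform choices from a list of $M'$ i.i.d. samples of the same distribution. This changes every output probability of a $q$-query algorithm by at most $27q^3/M'$.*

**Theorem 2.3** (Polynomial inequalities). *Let $\phi$ have degree at most $N$.*

1. *(Markov, see [BE95].) If $\phi$ maps $[0,1]$ into $[0,1]$, then $|\phi'|\le N^2$ on $[0,1]$.*
2. *(Bernstein, see [BE95].) If $\phi$ has complex coefficients and $|\phi|\le1$ on $[-1,1]$, then $|\phi(w)|\le\big(|w|+\sqrt{|w^2-1|}\big)^N$ for all $w\in\mathbb C$.*
3. *(Ehlich–Zeller and Rivlin–Cheney, see [NS94].) If $b_1\le\phi(i)\le b_2$ for $i=0,\dots,A$, and $|\phi'|\ge c$ somewhere in $[0,A]$, then $N^2\ge cA/(c+b_2-b_1)$.*

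**Theorem 2.4** ([HLW94]; [AHHM21] for partial classes). *A class of VC dimension $d$ can be predicted from $M$ classical examples with error at most $d/(M+1)$.*

**Theorem 2.5** (Agnostic parity learning [KMV08]). *Let $\xi\ge1/\mathrm{poly}(n)$. Given examples from an arbitrary distribution on $\{0,1\}^n\times\{-1,1\}$, one can find in time $2^{O(n/\log n)}$ a circuit whose correlation with the label is, with probability at least $1-\xi$, at least that of the best parity minus $\xi$.*

The confidence in Theorem 2.5 is obtained from constant confidence by repetition and validation. We use this theorem only for Theorem 1.1(c).

## 3 Boosting at a quadratic cost

**Proposition 3.1.** *For every total or partial class of VC dimension $d\ge2$,*
$$\mathsf Q_\varepsilon\le\mathsf R_\varepsilon\le d/\varepsilon,\qquad \mathsf R_{1/2-\gamma}\ge2\gamma d,\qquad \mathsf Q_{1/2-\gamma}\ge\tfrac12\sqrt{\gamma d}.$$
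*In particular, (1) holds.*

**Proof.** The first statement is Theorem 2.4. For the others, let $\mathcal D$ be uniform on a shattered set of size $d$, labelled uniformly at random. A classical $q$-query predictor meets the test point $x$ with probability at most $q/d$, so its bias is at most $q/(2d)$.

For a quantum predictor, fix $x$ and the labels of the other points. Suppose each training example is $(x,\sigma)$ with probability $t$, and is otherwise uniform among the other labelled points. Let $\phi_\sigma(t)$ be the probability of answering $+1$. This is a polynomial of degree at most $2q$, and $\phi_1(0)=\phi_{-1}(0)$. By Markov's inequality, the bias satisfies
$$\tfrac12\big(\phi_1(1/d)-\phi_{-1}(1/d)\big)\le4q^2/d.\qquad\square$$

## 4 Table classes

### 4.1 Definition and local sampling

Fix positive integers $m,B,k,\ell$. Let $G=\{0,1\}^\ell$, and let $f:G^m\to\{-1,1\}$ be a possibly partial function that takes both values. Let $s\ge\ell$ be the least integer with $2^s\ge m(kB)^9$, and let $\mathbb F$ be the field with $2^s$ elements. Let $\mathrm{bits}:\mathbb F\to G$ return the first $\ell$ coordinates in a fixed basis over $\mathbb F_2$.

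There are $m$ *tables*, and table $j$ has *cells* $(j,a)$ for $a\in[B]$. A *key* $p$ assigns to each cell a polynomial $p_{j,a}$ over $\mathbb F$ of degree less than $k$. An instance is a tuple $x=(a_j,v_j,b_j)_{j\in[m]}$ with $a_j\in[B]$, $v_j\in\mathbb F$ and $b_j\in G$. Its *hidden values* and its label are
$$\tau_j=b_j\oplus\mathrm{bits}\big(p_{j,a_j}(v_j)\big),\qquad c_p(x)=f(\tau_1,\dots,\tau_m).$$
The *table class* of $f$ consists of all the concepts $c_p$. Its VC dimension satisfies
$$kB\le d\le mskB.\tag{2}$$
The upper bound counts keys. For the lower bound, take the instances with $(a_j,v_j,b_j)=(a,v,0)$ for all $j$, where $a\in[B]$ and $v$ ranges over $k$ fixed field elements. By interpolation, their hidden values can be chosen arbitrarily.

All our predictors access the data through the following subroutine.

**Lemma 4.1.** *Let $E\subseteq\mathcal X$ be a known set with $\mathcal D(E)\ge\xi/B$. With $\widetilde O(N\sqrt{B/\xi})$ queries, one can output $N$ examples whose joint law is within total variation distance $\xi$ of $N$ independent examples conditioned on $E$.*

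**Proof.** Use $N$ disjoint blocks of $\lceil(B/\xi)\ln(2N/\xi)\rceil$ training examples. A block misses $E$ with probability at most $\xi/(2N)$. In each block, run Grover search [BBHT98] for an example in $E$, with failure probability $\xi/(2N)$. The search depends only on which examples lie in $E$. Hence an example that it returns has the required conditional law. $\square$

We take $E$ to be the set of instances that share the test point's cell in a given table. The cells of that table with mass below $\xi/B$ have total mass at most $\xi$. We call them *light*.

### 4.2 The lower bound method

A *pattern* is a distribution $\pi$ of $\tau\in G^m$, supported where $f$ is defined, together with a set of *top* tables. Write $y=f(\tau)$.

- Let $\mathrm{err}(\pi)$ be the least possible error in guessing $y$ from the hidden values of the non-top tables.
- Table $j$ is *invisible from* $I\subseteq[m]\setminus\{j\}$ if, under $\pi$, the value $\tau_j$ is uniform and independent of $(y,(\tau_i)_{i\in I})$.

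For a key $p$, define $\mathcal D_p$ as follows. Draw $\tau\sim\pi$, draw all $a_j$ and $v_j$ independently and uniformly, and set $b_j=\tau_j\oplus\mathrm{bits}(p_{j,a_j}(v_j))$.

Fix a predictor with error at most $\varepsilon$ that makes $q\le kB/3$ queries. Run it on $(c_p,\mathcal D_p)$ for a uniformly random key. We make two simplifications.

First, Theorem 2.2 lets us assume that there are exactly $M=(kB)^4$ training examples, at a loss of at most $1/B$ in success probability.

Second, except with probability $mM^2/2^s\le1/B$, the evaluation points $v_j$ of the training examples and the test point are all distinct within each table $j$. Fix the choice of distinct evaluation points that maximizes the success probability. Everything else remains random.

Now introduce a variable $z_u\in[0,1]$ for each cell $u$. In each training example and each table $j$, independently *erase* $b_j$ with probability $1-z_{j,a_j}$. Erasing means replacing $b_j$ by a uniform element of $G$, without changing the label. Define
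$$\Delta(z)=\Pr[\text{success}]-\Pr[\text{success when the top tables of the test point are also erased}].$$
This is a polynomial in $z$. The second probability is at most $1-\mathrm{err}(\pi)$, because the hidden values of the test point are independent of the key and the training set. Therefore
$$\varepsilon\ \ge\ \mathrm{err}(\pi)-\frac2B-\Delta(\mathbf 1).\tag{3}$$

Two claims control $\Delta(\mathbf1)$, the sum of the coefficients of $\Delta$. We prove them in Section 4.3.

**Claim 4.2.** *In every monomial of $\Delta$:*

1. *some cell of a top table occurs;*
2. *every variable that occurs has exponent at least $k$;*
3. *the total degree in the variables of any one table is at most $2q$.*

Let $J$ be a set of tables and $W$ a set of cells in those tables. Let $\Delta_{J,W}$ be the sum of the coefficients of the monomials whose set of cells within $J$ is exactly $W$.

Fix $j\in J$, and let $W_j$ be the part of $W$ in table $j$. Call an address vector $a\in[B]^m$ *sensitive* if $(j,a_j)\in W$ and table $j$ is not invisible from
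$$I(a)=\{i\ne j:\ i\notin J\ \text{ or }\ (i,a_i)\in W\}.$$

**Claim 4.3.** *Suppose at most a fraction $\lambda>0$ of the address vectors are sensitive. Then for every $\rho\ge1$,*
$$|\Delta_{J,W}|\le2^{|W|+1}\,\rho^{-k|W_j|}\,\exp\big(12q\sqrt{\rho\lambda}\big).$$

### 4.3 Proof of claims

**Proof of Claim 4.2.** For $\chi\in G^m$, let $\hat\pi(\chi,y)=\mathbb E_{\tau\sim\pi}\big[(-1)^{\chi\cdot\tau}[f(\tau)=y]\big]$. Given $p$, training example $i$ takes the value $(a,b,y)$ with probability
$$\frac1{(B|G|)^m}\sum_{\chi\in G^m}\hat\pi(\chi,y)\prod_{j:\chi_j\ne0}z_{j,a_j}\,(-1)^{\chi_j\cdot\left(b_j\oplus\mathrm{bits}(p_{j,a_j}(v_{ij}))\right)},\tag{4}$$
where the $v_{ij}$ are its fixed evaluation points. The test example has the same form with $z=\mathbf1$. Subtracting the law of its erased version leaves exactly the terms in which $\chi_j\ne0$ for some top table $j$.

Multiply these expansions and average over $p$. In a given term, each cell $u$ carries some number of nontrivial characters of values of $p_u$, at distinct points. Any $k$ such values are independent and uniform, and different cells are independent. So the term vanishes unless every cell carries either no character or at least $k+1$ characters.

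The test example contributes at most one character to each cell, and contributes one to some top cell. Every other character comes with a factor $z_u$. This proves items 1 and 2.

Expression (4) is affine in the variables of any one table. Item 3 thus follows from Theorem 2.1. $\square$

For Claim 4.3 we need to extrapolate an algorithm's behaviour to complex mixtures of distributions.

**Lemma 4.4.** *Let $P(S)$ be an output probability of a $q$-query algorithm. For each $i$, let $\mu_i$ and $\mu_i'$ be distributions at total variation distance at most $\lambda$. Then for every $\theta\in\mathbb C$,*
$$\Big|\sum_SP(S)\prod_i\big((1-\theta)\mu_i+\theta\mu'_i\big)(S_i)\Big|\le\exp\big(12q\sqrt{|\theta|\lambda}\big).$$

**Proof.** Write $\mu'_i-\mu_i=\lambda(\alpha_i-\alpha_i')$ for distributions $\alpha_i,\alpha_i'$. Let $\Phi(c,c')$ be the expectation of $P$ when the entries are independent with laws $(1-c-c')\mu_i+c\alpha_i+c'\alpha'_i$. By Theorem 2.1, $\Phi$ is a polynomial of degree at most $2q$. It is bounded by $1$ on $[0,1/2]^2$, and the sum in the lemma equals $\Phi(\theta\lambda,-\theta\lambda)$.

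The map $w=1-4c$ takes $[0,1/2]$ onto $[-1,1]$. For complex $c$, put $X=1+4|c|$. Then
$$|w|+\sqrt{|w^2-1|}\le X+\sqrt{X^2-1}=e^{\operatorname{arccosh}X}\le e^{\sqrt{8|c|}}.$$
Apply Bernstein's inequality first in $c$ and then in $c'$. This gives the bound $\exp\big(4q\sqrt{8|\theta|\lambda}\big)$, and $4\sqrt8<12$. $\square$

**Proof of Claim 4.3.** For $U\subseteq W$, define a point $z^U(\theta)$ as follows:

- the cells of $U$ in table $j$ get the value $\theta$;
- the cells in tables of $J$ that are not in $U$ get the value $0$;
- all other cells get the value $1$.

Put
$$\phi(\theta)=\sum_{U\subseteq W}(-1)^{|W\setminus U|}\,\Delta\big(z^U(\theta)\big).$$
By inclusion–exclusion, exactly the monomials counted in $\Delta_{J,W}$ survive in this sum. So $\phi(1)=\Delta_{J,W}$, and $\phi$ is divisible by $\theta^{k|W_j|}$ by Claim 4.2.

Fix $U$, the key and the test example. By (4), the law of each training example is affine in $\theta$. We compare the laws at $\theta=0$ and $\theta=1$, conditioned on an address vector $a$ that is not sensitive.

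If $(j,a_j)\notin U$, then $b_j$ is erased in both cases. Otherwise table $j$ is invisible from $I(a)$, and all other unerased tables belong to $I(a)$. Then $b_j$ is already uniform and independent of the rest of the example, so erasing it changes nothing. Hence the two laws are at distance at most $\lambda$.

Since $\Delta$ is a difference of two averages of output probabilities, Lemma 4.4 gives
$$|\phi(\theta)|\le2^{|W|+1}\exp\big(12q\sqrt{\rho\lambda}\big)\qquad\text{for }|\theta|=\rho.$$
The claim follows from the maximum principle applied to $\phi(\theta)/\theta^{k|W_j|}$. $\square$

## 5 The quadratic gap

### 5.1 The class and its weak predictor

Let $r\ge2$ be even, and put $m=r+1$ and $L=2^\ell$. Read the elements of $G$ as the integers $0,\dots,L-1$ written in binary. The *chain class* is the table class of $f=\operatorname{sign}\Sigma$, where
$$\Sigma(\tau)=L\sum_{j=1}^{r-1}(-1)^{j+1}[\tau_j=0]+\Big(\tau_r-\frac12\Big)-\tau_{r+1}.$$
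Since $\Sigma$ is always half an odd integer, $f$ is total and $f\cdot\Sigma\ge1/2$ everywhere.

**Lemma 5.1.** *Let $n_0=1+\ell+ks$. The chain class has a predictor with bias $1/(8Lm)$ that makes $\widetilde O\big(n_0\sqrt B\,(Lm)^{5/2}\big)$ queries. If $Lm\le\mathrm{poly}(n_0)$, it also has one with this bias and running time $2^{O(n_0/\log n_0)}\sqrt B$.*

**Proof.** Put $\kappa=1/(2Lm)$ and $\xi=\kappa/28$. The *features* of an instance in table $j$ are the constant bit $1$ and the bits of $b_j,v_j^0,v_j^1,\dots,v_j^{k-1}$. There are $n_0$ of them. On test point $x$, the predictor acts as follows.

1. Choose a table $j$ uniformly at random.
2. Use Lemma 4.1 to collect $N$ examples from the cell of $x$ in table $j$.
3. Find a hypothesis $h$ whose correlation with the label in this cell is, with probability $1-\xi$, at least that of the best parity of the features minus $\xi$.
4. Output $h(x)$.

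Exhaustive search performs step 3 with $N=O((n_0+\log(1/\xi))/\xi^2)$, which gives the query bound. Using Theorem 2.5 instead gives the time bound.

Write $\Sigma=\sum_j\varphi_j(\tau_j)$, with the summands as displayed above. The Fourier coefficients of each $\varphi_j$ on $G$ have absolute sum at most $L$. Indeed, this sum is $1$ for $[\tau_j=0]$ and $L-1$ for the integer $\tau_j$. Within a cell, every signed character of $\tau_j$ is a parity of the features.

Let $\mathrm{opt}_{j,a}$ be the best correlation of such a parity with the label in cell $(j,a)$. Then
$$\frac12\le\mathbb E[y\Sigma]\le L\sum_{j}\sum_a\Pr[a_j=a]\cdot\mathrm{opt}_{j,a}.$$
So the average of $\mathrm{opt}_{j,a_j}$ over $j$ and $x$ is at least $\kappa$. Light cells, sampling error and failure in step 3 each cost at most $2\xi$ in correlation, and the approximation in step 3 costs $\xi$. The predictor's correlation is therefore at least $\kappa-7\xi=3\kappa/4$. Its bias is half of this, which exceeds $1/(8Lm)$. $\square$

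### 5.2 Strong prediction is hard

**Lemma 5.2.** *Suppose the tables are divided into levels $1,\dots,r$, with one or two tables per level. Let $\pi$ be a pattern whose top tables are those of level $r$. Suppose that every table of level $h\ge2$ is invisible from the set of tables of levels at most $h-2$. Let $B=g^r$ for an integer $g\ge2$, and put*
$$\rho=\max\{e,\ (2mB)^{16g/k}\}.$$
*Then every predictor that makes $q\le kB/(70\sqrt{g\rho})$ queries has error at least $\mathrm{err}(\pi)-3/B$.*

**Proof.** By (3), it suffices to show that $|\Delta(\mathbf1)|\le1/B$.

*Grouping the monomials.* For a monomial of $\Delta$, let $V_h$ be its set of cells at level $h$. By Claim 4.2, $V_r\neq\emptyset$. Let $h\ge2$ be the largest level with $|V_{h-1}|\le g|V_h|$, and put $h=1$ if there is none. Let $J$ be the set of tables of levels at least $h-1$, and let $W$ be the monomial's set of cells in $J$.

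The rule defining $h$ reads only the levels in $J$. Therefore $\Delta(\mathbf1)$ is the sum of $\Delta_{J,W}$ over the pairs $(h,W)$ that arise.

Put $t=|V_h|\ge1$. Above level $h$, the sizes drop by a factor of at least $g$ per level, so
$$|W|\le gt+2t\le2gt.$$
For each $t$ there are thus at most $r(mB)^{2gt}$ pairs $(h,W)$.

*Bounding one group.* Choose a table $j$ of level $h$ with $|W_j|\ge t/2$. We show that Claim 4.3 applies with $\lambda=2gt^2/B^2$.

If $h\ge2$, then table $j$ is invisible from the tables outside $J$. A sensitive address vector must therefore hit $W$ both in table $j$ and in another table. This has probability at most $(t/B)(|W|/B)\le\lambda$.

If $h=1$, then $t\ge g^{r-1}=B/g$. The probability of hitting $W_j$ is then at most $t/B\le\lambda$.

Our assumption on $q$ gives $12q\sqrt{\rho\lambda}\le(12\sqrt2/70)\,kt\le kt/4$. Since $\rho\ge e$, we obtain
$$|\Delta_{J,W}|\le2^{2gt+1}\rho^{-kt/2}e^{kt/4}\le2^{2gt+1}\rho^{-kt/4}.$$

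*Summing the groups.* We have $\rho^{k/4}\ge(2mB)^{4g}$, and hence
$$|\Delta(\mathbf1)|\le2r\sum_{t\ge1}\big((2mB)^{2g}\rho^{-k/4}\big)^t\le2r\sum_{t\ge1}(2mB)^{-2gt}\le\frac1B.\qquad\square$$

We now give a pattern for the chain class. Table $j$ has level $\min\{j,r\}$. A *linked pair* equals $(0,0)$ with probability $1/L$, and otherwise consists of two independent uniform nonzero values. Each member of a linked pair is uniform on $G$. Choose $y\in\{-1,1\}$ uniformly and proceed as follows.

- If $y=1$, let $(\tau_1,\tau_2),(\tau_3,\tau_4),\dots,(\tau_{r-1},\tau_r)$ be independent linked pairs. Set $\tau_{r+1}=\tau_r-1\bmod L$.
- If $y=-1$, let $\tau_1$ be uniform and nonzero, let $(\tau_2,\tau_3),\dots,(\tau_{r-2},\tau_{r-1})$ be linked pairs, and let $\tau_r$ be uniform, all independently. Set $\tau_{r+1}=\tau_r$.

**Claim 5.3.** *This pattern satisfies $f(\tau)=y$ and the invisibility condition of Lemma 5.2. Moreover, $\mathrm{err}(\pi)\ge\frac12-\frac r{4L}$.*

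**Proof.** If $y=1$, the alternating sum in $\Sigma$ telescopes to $[\tau_r=0]$, while $\tau_r-\tau_{r+1}=1-L[\tau_r=0]$. Thus $\Sigma=1/2$. If $y=-1$, the alternating sum is $0$ and $\Sigma=-1/2$.

Given $y$, the hidden values split into independent blocks, each within two consecutive levels. Every value except possibly $\tau_1$ is uniform. This gives the invisibility condition.

For either label, $\tau_1,\dots,\tau_r$ are all nonzero with probability $(1-1/L)^{r/2}$. In that case they are uniform on $\{1,\dots,L-1\}^r$ and reveal nothing about $y$. Hence $\mathrm{err}(\pi)\ge\frac12(1-1/L)^{r/2}\ge\frac12-\frac r{4L}$. $\square$

### 5.3 Proof of Theorem 1.1

Let $B=g^r$, and let $L$ be the least power of two with $L\ge r/\eta$. Lemma 5.1 gives bias $\gamma=1/(8Lm)=\Omega(\eta/r^2)$. For large $B$, Lemma 5.2 and Claim 5.3 give
$$\mathsf Q_{1/2-\eta}\ge\mathsf Q_{1/2-\eta/2}>\frac{kB}{70\sqrt{g\rho}}.\tag{5}$$

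**Part (a).** Let $r$ be the least even integer with $r\ge2/\delta$, and let $g\to\infty$. Take $k=\lceil16g\ln(2mB)\rceil$, so that $\rho=e$. By (2), the VC dimension is $\widetilde\Theta(g^{r+1})$. The weak predictor makes at most $q_0=\widetilde\Theta(g^{1+r/2})$ queries, while (5) is $\Omega(g^{r+1/2})$. This is already a nearly quadratic gap.

To make the weak cost $O(\sqrt d)$, add $\lceil q_0^2\rceil$ new points on which the concepts are arbitrary. Now $d\ge q_0^2$ and $d=\widetilde\Theta(g^{r+2})$. On an old test point, run the predictor of Lemma 5.1, treating new points as lying in no cell. On a new test point, use Lemma 4.1 with $N=1$ to search for that point itself. Both cases take $O(\sqrt d)$ queries.

Suppose the old points have mass $\alpha$. The proof of Lemma 5.1 shows that they contribute at least $\alpha\kappa-7\xi$ to the correlation. The new points contribute at least $1-\alpha-4\xi$. The total is at least $\kappa/2$, so the bias is still at least $\gamma$. The lower bound is unaffected, and its exponent in terms of $d$ is
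$$\frac{r+1/2}{r+2}=1-\frac3{2r+4}>1-\delta.$$

**Part (b).** Take $g=2$ and $k=\lceil32\ln(2mB)\rceil$, and let $r\to\infty$. Then $\rho=e$, and $m,k,s,L$ are all $\Theta(r)=\Theta(\log d)$. Lemma 5.1 gives $\widetilde O(\sqrt d)$ queries. By (2), the bound (5) is $\Omega(kB)=\Omega(d/\log^2d)$.

**Part (c).** Take $g=2$ and $k=\lceil\sqrt{\log r}\rceil$, and let $r\to\infty$. Then $d=B^{1+o(1)}$ and $\rho=B^{o(1)}$, so (5) is $d^{1-o(1)}$. Also $n_0=\Theta(r\sqrt{\log r})$, so the running time in Lemma 5.1 is $2^{O(r/\sqrt{\log r})}\sqrt B=d^{1/2+o(1)}$. $\square$

## 6 A speedup that vanishes at a prescribed error

### 6.1 The class

Let $B=2^\nu$ with $\nu\to\infty$. Let $w$ be the power of two with $\nu\le w<2\nu$, and put $\beta=\lceil2\varepsilon^*w\rceil/w$. Then $\beta\to2\varepsilon^*$, so we may assume $\beta<1$. We use $A=3\nu^3$ *announcer tables* and $w$ *list tables*. Put $m=A+w$ and $k=8mB$. By (2), $d=\widetilde\Theta(B^2)$.

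Identify $G$, as a set, with $\{0,\dots,w-1\}^2$. The hidden values are interpreted as follows.

- Two fixed elements of $G$ stand for the labels $+1$ and $-1$. An announcer table *announces* a label if its hidden value is the corresponding element. Otherwise it is *silent*.
- A list table with hidden value $(\tau^{+1},\tau^{-1})$ *lists* each label $\sigma$ for which $\tau^\sigma<\beta w$.

Set $f(\tau)=y$ if all three of the following conditions hold.

1. No table announces $-y$.
2. At most $\beta w$ tables list $-y$.
3. Either some table announces $y$, or all $w$ list tables list $y$.

At most one label satisfies these conditions. If neither does, $f(\tau)$ is undefined.

### 6.2 The predictor

We use the standard iterative argument behind multicalibration and outcome indistinguishability [HKRR18, DKR+21]. Call a function $\Psi(x,\omega,y)\in[-1,1]$ *admissible* if
$$\overline\Psi(x,\omega):=\tfrac{1+\omega}2\Psi(x,\omega,1)+\tfrac{1-\omega}2\Psi(x,\omega,-1)\le0$$
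for all $x$ and all $\omega\in[-1,1]$.

**Lemma 6.1.** *Given $K$ admissible functions and $O(\xi^{-4}\log(2K/\xi))$ examples from any distribution, one can find $F:\mathcal X\to[-1,1]$ such that, with probability at least $1-\xi$, each of the functions satisfies $\mathbb E\,\Psi(x,F(x),y)\le3\xi$.*

**Proof.** Let $T_\Psi(x,\omega)=\frac12(\Psi(x,\omega,1)-\Psi(x,\omega,-1))$, so that $\Psi=\overline\Psi+(y-\omega)T_\Psi$. Start with $F=0$. In each round, use fresh examples to estimate every $\mathbb E[(y-F(x))T_\Psi(x,F(x))]$ to within $\xi$.

If some estimate exceeds $2\xi$, add $\xi T_\Psi(x,F(x))$ to $F(x)$ and clip to $[-1,1]$. This lowers $\mathbb E(y-F)^2$ by at least $2\xi^2-\xi^2=\xi^2$, so it happens at most $\xi^{-2}$ times. Once no estimate exceeds $2\xi$, the conclusion holds. Hoeffding's inequality gives the sample bound. $\square$

Put $\zeta=\nu^{-4}$, $\xi=\zeta^2$ and $\Gamma(\omega)=2\omega/(1+|\omega|)$. For a cell of an announcer table we use the functions
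$$\Psi_1=[\,|\omega|\ge1-\zeta\,]\cdot\big([y\ne\operatorname{sign}\omega]-\zeta\big),$$
$$\Psi_2=[\,|\omega|<1-\zeta\text{ and the table is not silent}\,]\cdot\big(\zeta/2-[\text{it announces }-y]\big).$$
For a cell of a list table we use
$$\Psi_3=[y\text{ is listed}]\cdot\frac{1-y\Gamma(\omega)}2-\frac12[-y\text{ is listed}].$$
The predictor does not know the cell's polynomial, so it includes a copy of each function for all $2^{ks}$ candidates.

The functions $\Psi_1$ and $\Psi_2$ are admissible because a label of mean $\omega$ takes its less likely value with probability $(1-|\omega|)/2$. For $\Psi_3$,
$$4\overline\Psi_3=\sum_{\sigma\text{ listed}}\Big((1+\sigma\omega)\big(1-\Gamma(\sigma\omega)\big)-(1-\sigma\omega)\Big).$$
Each summand equals $0$ when $\sigma\omega\ge0$, and $-4\omega^2/(1+|\omega|)$ otherwise. So $\Psi_3$ is admissible too. An inequality of the same form is used in Blanc's randomized learners for adversarial noise [Bla26].

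On test point $x$, the predictor acts as follows.

1. For each announcer table $j$, apply Lemmas 4.1 and 6.1 in the cell of $x$ to obtain $F_j$.
2. Do the same for one uniformly random list table to obtain $F$.
3. If some $|F_j(x)|\ge1-\zeta$, output the sign of the first such value. Otherwise output a random label of mean $\Gamma(F(x))$.

This takes $\widetilde O(k\sqrt B)=\widetilde O(d^{3/4})$ queries.

Light cells and failures of the two lemmas contribute $O(m\xi)$ to the error. Apart from these, a mistake requires one of three events.

- Some announcer has $|F_j(x)|\ge1-\zeta$ with the wrong sign. By $\Psi_1$, this has probability at most $A(\zeta+3\xi)$.
- Some announcer is not silent but has $|F_j(x)|<1-\zeta$. By $\Psi_2$ and condition 1, this has probability at most $6A\xi/\zeta$.
- All announcers are silent and the random label is wrong. By condition 3, the chosen table then lists $y$. By $\Psi_3$ and condition 2, this event has probability at most $\frac12\Pr[-y\text{ is listed}]+3\xi\le\beta/2+3\xi$.

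The total error is at most $\beta/2+O(1/\nu)=\varepsilon^*+o(1)$.

### 6.3 The lower bound

We hide whether an announcement was made by using the duality between approximate degree and bounded indistinguishability [NS94, BIVW16].

**Claim 6.2.** *There are distributions $\mu_0,\mu_1$ of a set $T\subseteq[A]$, with $\mu_0(\emptyset)\ge1-1/\nu$ and $\mu_1(\emptyset)=0$, such that $T\cap I$ has the same law under both whenever $|I|<\nu$.*

**Proof.** Maximize $\mu_0(\emptyset)$ subject to the other requirements. By linear programming duality, the optimum equals
$$\min_P\Big(\max_T\big([T=\emptyset]+P(T)\big)-\min_{T\ne\emptyset}P(T)\Big),$$
where $P$ ranges over polynomials of degree less than $\nu$ in the indicator vector of $T$.

Suppose the optimum is below $1-1/\nu$. After a shift, the optimal $P$ lies in $[0,1]$ on nonempty sets, and $P(\emptyset)=-c$ with $c>1/\nu$. Symmetrization gives a univariate polynomial of degree less than $\nu$ with value $-c$ at $0$ and values in $[0,1]$ at $1,\dots,A$. Theorem 2.3(3) then yields $\nu^2>cA/(2c+1)\ge A/(3\nu)=\nu^2$, a contradiction. $\square$

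Define a pattern whose top tables are the list tables. Choose $y\in\{-1,1\}$ and $u,u'\in\{0,\dots,w-1\}$ independently and uniformly. In the $i$th list table, set
$$\tau^y=u,\qquad\tau^{-y}=u'+i\bmod w.$$
Draw $T\sim\mu_0$ if $u<\beta w$, and $T\sim\mu_1$ otherwise. The announcers in $T$ announce $y$, and the others take a fixed silent value.

Conditions 1–3 hold, so $f(\tau)=y$. The event $T=\emptyset$ is independent of $y$ and has probability at least $\beta(1-1/\nu)$. Hence $\mathrm{err}(\pi)\ge\varepsilon^*-o(1)$. By Claim 6.2, each list table is invisible from every set of fewer than $\nu$ announcers.

Suppose a predictor makes $q\le kB/(100m)$ queries. Take $J=[m]$, and group the monomials of $\Delta$ by their full set $W$ of cells. Claim 4.2 gives $|W|\le2qm/k\le B/50$. Let $j$ be the list table with the most cells in $W$, and put $t=|W_j|\ge1$.

A sensitive address vector hits $W_j$. It also hits $W$ either in another list table or in at least $\nu$ announcer tables. The last event has probability at most $(|W|/B)^\nu\le1/B$. The fraction of sensitive vectors is therefore at most
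$$\frac tB\cdot\frac{(w-1)t+1}B\le\frac{mt^2}{B^2}=:\lambda.$$
With $\rho=e$ we have $12q\sqrt{\rho\lambda}\le kt/2$, so Claim 4.3 gives $|\Delta_{J,W}|\le2^{|W|+1}e^{-k/2}$. There are at most $2^{mB}$ sets $W$, and $k=8mB$. Thus
$$|\Delta(\mathbf1)|\le2\,(4/e^4)^{mB}\le1/B.$$
By (3), the error is at least $\varepsilon^*-o(1)$. So every fixed $\varepsilon<\varepsilon^*$ requires more than $kB/(100m)=\widetilde\Omega(d)$ queries. Together with Section 6.2 and Proposition 3.1, this proves the first part of Theorem 1.2.

### 6.4 A total class with threshold 1/4

Take $m=\ell=2$, $B=g^2$ and $k=\lceil16g\ln(4B)\rceil$, so that $d=\widetilde\Theta(g^3)$. Table 1 is an announcer. Table 2 lists exactly one label, given by the first bit of $\tau_2$. Let $f$ be the announced label if there is one, and the listed label otherwise.

For the upper bound, use the predictor of Section 6.2 with a small constant $\zeta$, with $\Gamma(\omega)=\omega$, and with
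$$\Psi_3=[y\text{ is listed}]\cdot\frac{1-y\omega}2-\frac14.$$
This function is admissible, since $\overline\Psi_3=-\omega^2/4$. The same three events give error $1/4+O(\zeta)$. The cost is $\widetilde O(k\sqrt B)=\widetilde O(d^{2/3})$ queries.

For the lower bound, choose $y$ and $\tau_2$ independently and uniformly. Table 1 takes a fixed silent value if table 2 lists $y$, and announces $y$ otherwise. With table 2 on top, $\mathrm{err}(\pi)=1/4$, and Lemma 5.2 applies with $r=2$ and $\rho=e$. Every fixed error below $1/4$ therefore requires $\Omega(kB/\sqrt g)=\widetilde\Omega(d^{5/6})$ queries. This completes the proof of Theorem 1.2. $\square$

## 7 Access to quantum examples

Let $|\psi\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x,c(x)\rangle$, and let $|\bot\rangle$ be an extra basis state. Suppose that, in place of querying a training set, the predictor may apply the self-inverse unitary
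$$U_\psi=I-(|\bot\rangle-|\psi\rangle)(\langle\bot|-\langle\psi|),$$
which exchanges $|\bot\rangle$ and $|\psi\rangle$. Our upper bounds carry over, because amplitude amplification [BHMT02] implements Lemma 4.1. The lower bounds carry over once each instance is given an index in $[d^3]$ that the concepts ignore. This changes neither the VC dimension nor the upper bounds.

**Proposition 7.1.** *If the indexed class can be predicted with error $\varepsilon$ using $q\le d$ applications of $U_\psi$, then the original class satisfies $\mathsf Q_{\varepsilon+4/\sqrt d}\le2q$.*

**Proof.** Given a training set $S$ of size $M=d^3$, let $|\psi_S\rangle=M^{-1/2}\sum_i|i,S_i\rangle$. Two queries implement $U_{\psi_S}$. On test point $x$, choose $i^*\in[M]$ uniformly and run the given predictor on $(i^*,x)$ with this unitary.

Let $S'$ be $S$ with entry $i^*$ replaced by $(x,c(x))$. Then $i^*$ is independent of $S'$. So $(i^*,x)$ is a sample from the distribution whose quantum example is $|\psi_{S'}\rangle$, and with $U_{\psi_{S'}}$ the error would be at most $\varepsilon$. Finally, $\|U_{\psi_S}-U_{\psi_{S'}}\|\le4/\sqrt M$, so the two errors differ by at most $4q/\sqrt M\le4/\sqrt d$. $\square$

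**Open questions.** (i) In Theorem 1.1(a), the bias shrinks with $\delta$. Does one absolute bias already allow a gap of exponent $2-o(1)$, or does a small polynomial speedup, depending on $\gamma$, always survive? (ii) Can the constant-bias weak predictor be made time-efficient? (iii) Does the first part of Theorem 1.2 hold for total classes? (iv) Is there a combinatorial parameter that determines $\mathsf Q_\varepsilon$? By our results, it would have to depend on $\varepsilon$ in an essential way.
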